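# A context-wise Dobrushin condition: uniqueness, Glauber dynamics and systematic scan

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobrushin's parameter adds up the influences on a site after maximising each one separately over the configuration. We ask what survives if the sum is taken first, in a single configuration, and maximised afterwards. The resulting parameter β is a natural companion to the three compared by Dyer, Goldberg and Jerrum, and it can be far smaller than all of them.

For soft spin systems on bounded-degree graphs of growth rate $g$, we show that $\beta<2\sqrt g/(1+g)$ implies uniqueness of the Gibbs measure. This threshold is exact: for $g>1$, every value between it and 1 is attained by a two-spin system, with many-body interactions, that has several Gibbs measures. Thus the sum and the maximum can be exchanged at no cost for finite-range systems on $\mathbb Z^d$, whereas no positive constant works for all graphs.

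For finite systems with heat-bath updates, $\beta<1$ gives random-update Glauber dynamics a spectral gap of at least $(1-\beta)/n$. If, in addition, there are two spins, each systematic scan removes an $\Omega((1-\beta)^5/\log^4 n)$ fraction of the variance, for any scan order and any degree. For general updates and a target without full support, arbitrarily small β is compatible with mixing time $\exp(\Omega(\sqrt n))$.

## 1 Introduction

We work in the framework of Dyer, Goldberg and Jerrum [7]. There are sites $[n]$, a finite set $C$ of spins, and a distribution π on $\Omega^+=C^n$ with support Ω. Each site $j$ has a transition matrix $P^{[j]}$ that preserves π and can alter only the spin at $j$. Write $\mu_j(x,\cdot)$ for the law of the new spin when the configuration is $x$, and $x\to^j c$ for $x$ with spin $c$ placed at $j$. The updates are *heat-bath* if $\mu_j(x,\cdot)$ does not depend on $x_j$. For $x\in\Omega$ it is then the conditional law under π of the spin at $j$.

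Random-update Glauber dynamics $\mathcal M$ has transition matrix $P=\frac1n\sum_jP^{[j]}$. Systematic scan $\mathcal M_\to$ has transition matrix $P_\to=P^{[1]}\cdots P^{[n]}$. For either chain, $\tau_x(\cdot,\varepsilon)$ is the number of transitions needed, from $x$, to come within total variation distance ε of π.

Define the influence of $i$ on $j$ *in context* $x$ by
$$\rho_{i,j}(x)=\max_{a,b\in C}\mathrm{d_{TV}}\big(\mu_j(x\to^i a,\cdot),\mu_j(x\to^i b,\cdot)\big),$$
and put $\rho_{i,j}=\max_x\rho_{i,j}(x)$. Three parameters are compared in [7]:
$$\alpha=\max_j\sum_i\rho_{i,j},\qquad \alpha'=\max_i\sum_j\rho_{i,j},\qquad \alpha''=\max_{i,x,a}\sum_j\mathrm{d_{TV}}\big(\mu_j(x,\cdot),\mu_j(x\to^ia,\cdot)\big).$$
They come from Dobrushin [5], from Dobrushin and Shlosman [6], and from path coupling [4]. If any of them is bounded below 1, then $\mathcal M$ mixes in $O(n\log n)$ steps.

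The total influence *of* a site appears twice in this list, once with a separate context for each term (α′) and once with a common context (α″). The total influence *on* a site appears only once. The missing parameter is
$$\beta=\max_j\max_x\sum_i\rho_{i,j}(x).$$
(The abstract of the report version of [7] describes α″ in words that fit β, but β is not considered there.) Clearly $\beta\le\alpha$. In Section 2.1 we give systems in which β tends to zero while α, α′, α″ and every matrix norm of $(\rho_{i,j})$ tend to infinity. This paper asks:

*Which consequences of Dobrushin's condition $\alpha<1$ follow from $\beta<1$?*

We start with uniqueness, where the answer depends on the geometry. Let $G$ be an infinite connected graph of bounded degree. A *soft spin system* on $G$ assigns to each clique $K$ a weight function $\psi_K:C^K\to[1/\Gamma,\Gamma]$, for some constant Γ. Given a finite set Λ and spins τ outside it, $\pi^\tau_\Lambda$ is the distribution proportional to the product of the weights of the cliques that meet Λ. A *Gibbs measure* is a measure having these as its conditional distributions. The case $\Lambda=\{j\}$ defines $\mu_j$, and hence β, with a supremum over $j$. The *growth rate* of $G$ is $g(G)=\liminf_r|B_r|^{1/r}$, where $B_r$ is the ball of radius $r$ about a fixed site. Put
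$$\beta_c(g)=\frac{2\sqrt g}{1+g}.$$

**Theorem 1**

*(a) A soft spin system on $G$ with $\beta<\beta_c(g(G))$ has a unique Gibbs measure.*

*(b) Let $g>1$ and $\beta_c(g)<b<1$. There is a soft two-spin system with $\beta=b$, on a bounded-degree graph with $\limsup_r|B_r|^{1/r}<g$, that has more than one Gibbs measure.*

Since $\beta_c(1)=1$, the condition $\beta<1$ suffices for all soft finite-range systems on $\mathbb Z^d$. On graphs of maximum degree $\Delta\geq2$, the condition $\beta<2\sqrt{\Delta-1}/\Delta$ suffices. On the other hand $\beta_c(g)\to0$, so no positive bound on β alone ensures uniqueness. Under the substitution $b=2\theta/(1+\theta^2)$ the threshold becomes $g\theta^2=1$. This is the form of the Kesten–Stigum bound [14], and the proof of (b) explains why.

For heat-bath dynamics the geometry plays no part.

**Theorem 2** *Suppose that the updates are heat-bath and $\beta<1$. Then the spectral gap of $P$ on Ω is at least $(1-\beta)/n$. For $x\in\Omega$,*
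$$\tau_x(\mathcal M,\varepsilon)=O\Big(\frac n{1-\beta}\log\frac1{\varepsilon\pi(x)}\Big).$$

The Ising model on a single edge attains the bound on the gap. Our result for systematic scan needs one more hypothesis, which is automatic when there are two spins.

**Theorem 3** *Suppose that the updates are heat-bath and $\beta<1$. Suppose also that each site $j$ has a spin $c_j$ with $\mu_j(x,c_j)\ge\kappa>0$ for all $x$. Let $\ell=1+\lfloor\log_2n\rfloor$. Then, for every ordering of the sites and every $f$,*
$$\mathrm{Var}_\pi(P_\to f)\le\Big(1-\frac{(1-\beta)\kappa^4}{50\,\ell^4}\Big)\mathrm{Var}_\pi(f).$$
*Hence $\tau_x(\mathcal M_\to,\varepsilon)=O\big(\frac{\ell^4}{(1-\beta)\kappa^4}\log\frac1{\varepsilon\pi(x)}\big)$ for $x\in\Omega$. If $|C|=2$, one may take $\kappa=(1-\beta)/2$.*

Theorem 2 extends to other update rules, with a smaller constant, provided π has full support.

**Corollary 4** *Suppose that $\Omega=\Omega^+$ and $\beta<1/3$, with arbitrary updates. Then $\tau_x(\mathcal M,\varepsilon)=O\big(\frac n{1-3\beta}\log\frac1{\varepsilon\pi(x)}\big)$.*

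Without full support no constant is small enough to give rapid mixing from every configuration (Observation 8). In this respect β differs from all three of the older parameters.

Dobrushin's condition has been relaxed several times. Hayes [12] and Dyer, Goldberg and Jerrum [8] allow other norms of the matrix $(\rho_{i,j})$, and Wu [20] obtains a sharp spectral gap from its spectral radius. Leake and Oveis Gharan [16] replace its entries by two-site maximal correlations. The Bochner method [3] turns that matrix into a sharp gap; see Leake and Li [15], whose Theorem 1 states the result and gives its history. In all of these, each entry is maximised over contexts before the entries are combined, so none applies to the example of Section 2.1. Our proof of Theorem 2 is a short adaptation of the same Bochner argument.

Criteria that retain the context are also known for the spectral gap. One requires the discrete Hessian of a two-spin energy to have sufficiently small operator norm at every point [1]. Another bounds a matrix of local correlations for downward-closed set families [11]. On $\mathbb Z^d$ the passage from uniform spectral gaps to uniqueness is classical [19]. We know of no earlier determination of the threshold in Theorem 1.

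For systematic scan, Theorem 2 can be combined with general comparison theorems. For fixed $\beta<1$, that of Gaitonde and Mossel [10] gives contraction at rate $\Omega(n^{-2})$ per scan. That of Blanca and Rafid [2] gives $\Omega(\Delta^{-2})$, where Δ is the interaction degree. Under its hypothesis on κ, Theorem 3 loses only a polylogarithmic factor, whatever the degree.

Some questions remain open. We do not settle the case $\beta=\beta_c(g)$. The systems in Theorem 1(b) have many-body interactions and large degree, and we do not claim that the bound $2\sqrt{\Delta-1}/\Delta$ is best possible. We also do not know whether the dependence on $\pi(x)$ can be removed from the mixing bounds.

## 2 Relationships with the other influence parameters

### 2.1 Example where β is smallest

**Observation 5** *For each $m\ge2$ there is a two-spin heat-bath system with $\beta\le m^{-1/2}$ in which α, α′, α″ and the spectral radius of $(\rho_{i,j})$ are all $\Omega(\sqrt m)$. So is the spectral radius of the matrix of worst-case two-site maximal correlations.*

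The sites are the points of $[m]^m$, and a configuration is a set $x$ of occupied sites. Let $\lambda=m^{-3/2}$ and $\pi(x)\propto\lambda^{|x|}2^{-e(x)}$, where $e(x)$ counts the axis-parallel lines contained in $x$.

Suppose that exactly $l$ of the $m$ lines through $j$ have all their other sites occupied. The odds that $j$ is occupied are then $\lambda2^{-l}$. Each of the $l(m-1)$ other sites on these lines has influence at most $\lambda2^{-l}$ on $j$. Each remaining line through $j$ contains at most one site with non-zero influence, and that influence is at most $\lambda/2$. So $\beta\le m\lambda$.

Now let $i,j$ be collinear, and occupy just the other sites of their line. Both influences between $i$ and $j$ equal
$$\frac{\lambda}{1+\lambda}-\frac{\lambda/2}{1+\lambda/2}\ge\frac\lambda6,$$
and so does the absolute value of their correlation. Hence every row and column sum of either matrix is at least $m(m-1)\lambda/6$. The same lower bound for α″ follows by occupying exactly the sites collinear with $i$ and then flipping $i$.

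### 2.2 Sensitivity

For a real function $F$ on a finite product of spin sets, define
$$\mathrm{sens}(F)=\max_x\sum_i\max_{a,b}|F(x\to^ia)-F(x\to^ib)|.$$
This is a seminorm. It satisfies $\mathrm{sens}(\mu_j(\cdot,A))\le\beta$ for $A\subseteq C$, and with two spins $\beta=\max_j\mathrm{sens}(\mu_j(\cdot,1))$. The next lemma is a form of the Margulis–Russo formula.

**Lemma 6** *For all $x$ and $y$, $|F(x)-F(y)|\le\mathrm{sens}(F)$. In particular $\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(y,\cdot))\le\beta$.*

**Proof.** Let $X^s$ have independent coordinates, equal to $y_i$ with probability $s$ and to $x_i$ otherwise. Then
$$\frac{d}{ds}\mathrm E F(X^s)=\mathrm E\sum_i\big(F(X^s\to^iy_i)-F(X^s\to^ix_i)\big).$$
This is at most $\mathrm{sens}(F)$ in absolute value. Integrate over $s\in[0,1]$. □

Both of our negative results use a function with low sensitivity that nevertheless detects any one of many disjoint blocks. It is a smoothed relative of Rubinstein's function [18]. Let $k,R\ge2$ be integers and $N=R^k$. Let ξ consist of $N$ blocks $\xi_1,\dots,\xi_N$ of $k$ bits each, and let $|\xi_c|$ count the ones in block $c$. Call a block *empty* if $|\xi_c|=0$ and *full* if $|\xi_c|=k$. Define
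$$Z(\xi)=\sum_{c=1}^NR^{|\xi_c|},\qquad h(\xi)=1-\frac N{Z(\xi)}.$$

**Lemma 7** *We have $0\le h<1$, $h(0)=0$ and $\mathrm{sens}(h)\le kR$. If some block is full then $h\ge1/3$.*

**Proof.** Always $Z\ge N$, with equality at $0$. Flipping a bit in block $c$ changes $Z$ by at most $R\cdot R^{|\xi_c|}$, so it changes $h$ by at most $R\cdot R^{|\xi_c|}/Z(\xi)$. These bounds sum to $kR$. A full block gives $Z\ge2N-1$, and so $h\ge1/3$. □

### 2.3 Example where β is small but the dynamics is slow

**Observation 8** *Let $0<\eta\le1/4$ and $n=2R^2$. There is a two-spin system with $\beta\le4\eta$ for which both $\mathcal M$ and $\mathcal M_\to$, from some initial configuration, need $\exp(\Omega(\eta^2\sqrt n))$ updates to come within distance $1/4$ of π.*

Take $k=2$, and let the sites be the bits of the $N=R^2$ blocks. Put
$$\mu_j(x,1)=\eta\,\mathbf 1[\text{the block of }j\text{ is not empty}]+\frac\eta R\,h(x).$$
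Every update preserves the point mass π at $0$, and Lemma 7 gives $\beta\le4\eta$.

Fix any sequence of sites to update, and start the chain $X$ from all ones. Let $Y$ be the chain obtained by replacing $h(x)$ with $1/3$, driven by the same uniform random variables. As long as $Y$ has had a full block at all times, $X\ge Y$.

The blocks of $Y$ are independent, and at any time each is full with probability at least $\eta^2/(3R)$. To see this, consider the latest update in the block, if there has been one. The other bit is 1 with probability at least $\eta/(3R)$, and in that case the update writes 1 with probability at least η. So at any given time $Y$ has no full block with probability at most $\exp(-\eta^2R/3)$. By a union bound, $X_t\ne0$ with probability at least $1/2$ whenever $t\le\frac12\exp(\eta^2R/3)$.

## 3 Rapid mixing for β < 1

Until Section 3.4 the updates are heat-bath. Norms and inner products are those of $L^2(\Omega,\pi)$. On this space $P^{[j]}$ is an orthogonal projection, which we denote by $E_j$. Put $D_j=I-E_j$ and $L=\sum_jD_j$, so that $P=I-L/n$.

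### 3.1 Two-site slices

For $i\ne j$, an $\{i,j\}$-*slice* is a maximal subset $F$ of Ω whose members agree outside $\{i,j\}$. A subscript $F$ means that π is conditioned on $F$. Both $E_i$ and $E_j$ act within slices. The influences $\rho_{i,j}(x)$ and $\rho_{j,i}(x)$ are constant on each slice, and we write $\bar\rho_F$ for their geometric mean. The following facts are standard.

**Lemma 9**

*(i) If $v$ depends only on $x_j$ on $F$, then $\mathrm{Var}_F(E_jv)\le\bar\rho_F^2\,\mathrm{Var}_F(v)$.*

*(ii) For every $f$, $\langle D_if,D_jf\rangle_F\ge-\bar\rho_F\|D_if\|_F\|D_jf\|_F$.*

**Proof.** On mean-zero functions of $x_j$, the operator $E_iE_j$ is self-adjoint with quadratic form $\|E_jv\|_F^2$. Applying $E_j$ multiplies the oscillation of such a function by at most $\rho_{i,j}(x)$. Applying $E_i$ then multiplies it by at most $\rho_{j,i}(x)$. So every eigenvalue is at most $\bar\rho_F^2$, which proves (i).

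For (ii), assume that $f$ has mean zero on $F$, and put $v=E_if$ and $v'=E_jf$. By (i), $|\langle v,v'\rangle_F|\le\bar\rho_F\|v\|_F\|v'\|_F$. If $v$ or $v'$ is zero, the left side of (ii) is a squared norm. If they are non-zero and parallel, then $\bar\rho_F\ge1$ and Cauchy–Schwarz applies.

Otherwise write $f=p+z$, with $p$ in the plane spanned by $v,v'$ and $z$ orthogonal to it. In this plane $p-v\perp v$ and $p-v'\perp v'$. The angle between two lines in a plane equals the angle between their normals. Therefore
$$\langle f-v,f-v'\rangle_F\ge\|z\|_F^2-\bar\rho_F\|p-v\|_F\|p-v'\|_F\ge-\bar\rho_F\|f-v\|_F\|f-v'\|_F.\qquad\square$$

### 3.2 A weighted Bochner inequality

**Lemma 10** *Let $t\ge1$, and let $w_1,\dots,w_n$ be positive weights with $w_i\le tw_j$ whenever $\rho_{i,j}\rho_{j,i}>0$. Then, for every $u$,*
$$\sum_iw_i^2\langle D_iu,Lu\rangle\ge\Big(1-\beta\,\frac{t+t^{-1}}2\Big)\sum_iw_i^2\|D_iu\|^2.$$

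**Proof.** The left side equals
$$\sum_iw_i^2\|D_iu\|^2+\sum_{i<j}(w_i^2+w_j^2)\langle D_iu,D_ju\rangle.$$
Consider an $\{i,j\}$-slice $F$ containing $x$. If $\bar\rho_F>0$ then $w_i^2+w_j^2\le(t+t^{-1})w_iw_j$. So Lemma 9(ii) and the arithmetic–geometric mean inequality give
$$(w_i^2+w_j^2)\langle D_iu,D_ju\rangle_F\ge-\frac{t+t^{-1}}2\Big(\rho_{j,i}(x)\,w_i^2\|D_iu\|_F^2+\rho_{i,j}(x)\,w_j^2\|D_ju\|_F^2\Big).$$
If $\bar\rho_F=0$ this also holds, because the left side is non-negative. Average over slices and sum over pairs. The cross terms total at least
$$-\frac{t+t^{-1}}2\sum_iw_i^2\sum_x\pi(x)\,(D_iu(x))^2\sum_j\rho_{j,i}(x).$$
The innermost sum is evaluated in a single context, so it is at most β. □

### 3.3 The bound on the spectral gap – proof of Theorem 2

First, $\mathcal M$ is irreducible on Ω. Given $x,y\in\Omega$, Lemma 6 supplies a spin in the support of both $\mu_1(x,\cdot)$ and $\mu_1(y,\cdot)$. Write it at site 1 in both configurations, and repeat for sites $2,\dots,n$. The two configurations then coincide. So the kernel of $L$ consists of the constants.

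Lemma 10 with $w_i=t=1$ gives $\|Lu\|^2\ge(1-\beta)\langle u,Lu\rangle$. Every non-zero eigenvalue of $L$ is therefore at least $1-\beta$. Equivalently,
$$(1-\beta)\mathrm{Var}_\pi(f)\le\sum_i\|D_if\|^2\qquad\text{for all }f.\tag{1}$$

Suppose that a π-preserving transition matrix $T$ satisfies $\mathrm{Var}_\pi(Tf)\le(1-\delta)\mathrm{Var}_\pi(f)$ for all $f$. Applying this to indicator functions gives
$$\mathrm{d_{TV}}(T^s(x,\cdot),\pi)\le\tfrac12(1-\delta)^{s/2}\pi(x)^{-1/2}.\tag{2}$$
Since $P$ is positive semidefinite, we may take $T=P$ and $\delta=(1-\beta)/n$. This proves Theorem 2.

### 3.4 Other update rules – proof of Corollary 4

Fix $x$ and $j$. Let $K(c,c')=\mu_j(x\to^jc,c')$, and let ν be the conditional law under π of the spin at $j$, so that $\nu K=\nu$. Any two rows of $K$ are at distance at most $\rho_{j,j}(x)\le\beta$. For $i\ne j$, define $K'$ and $\nu'$ in the same way from $x\to^ia$. The identity $\nu-\nu'=\nu(K-K')+(\nu-\nu')K'$ gives
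$$\mathrm{d_{TV}}(\nu,\nu')\le\frac1{1-\beta}\sum_c\nu(c)\,\rho_{i,j}(x\to^jc).$$
By the triangle inequality and a sum over $i$, the heat-bath updates for π have parameter at most $2\beta/(1-\beta)<1$. Let $E_j$ and $D_j$ refer to these updates. Then (1) holds with $1-2\beta/(1-\beta)$ in place of $1-\beta$.

The operator $K^*K$ on $L^2(\nu)$ multiplies oscillations by at most β, so its eigenvalues on mean-zero functions are at most β. The decomposition $P^{[j]}f=E_jf+P^{[j]}D_jf$ is orthogonal, and hence
$$\|P^{[j]}f\|^2\le\|f\|^2-(1-\beta)\|D_jf\|^2.$$
By convexity, $\mathrm{Var}_\pi(Pf)\le(1-\frac{1-3\beta}n)\mathrm{Var}_\pi(f)$. Now apply (2).

## 4 Uniqueness below the threshold

We prove Theorem 1(a). Representing a covariance through $L^{-1}$ and inserting exponential weights follows Helffer and Sjöstrand [13]. The new point is that the estimate bounds the sensitivity of an expectation to the boundary condition, which by Lemma 6 is enough.

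Since $\beta<\beta_c(g(G))$, we can choose $t>\sqrt{g(G)}$ with
$$\delta=1-\beta(t+t^{-1})/2>0.$$
Let $o$ be the centre of the balls $B_r$, let $S_r=B_r\setminus B_{r-1}$, and put $w_i=t^{\mathrm{dist}(o,i)}$. Fix a function $f$ of finitely many spins, and take $r$ large enough that they all lie in $B_r$. For $\tau\in C^{S_{r+1}}$ let $\pi^\tau=\pi^\tau_{B_r}$, and let $F_r(\tau)$ be the mean of $f$ under $\pi^\tau$. Implied constants in this section do not depend on $r$ or τ.

Fix τ. The heat-bath updates for $\pi^\tau$ have parameter at most β, and only neighbours influence each other. Choose $u$ with $Lu=f-F_r(\tau)$. Lemma 10 gives
$$\delta\sum_iw_i^2\|D_iu\|^2\le\sum_iw_i^2\langle D_iu,D_if\rangle.$$
By Cauchy–Schwarz, $\sum_iw_i^2\|D_iu\|^2\le\delta^{-2}\sum_iw_i^2\|D_if\|^2=O(1)$, since $D_if=0$ outside a fixed finite set. A second use of Cauchy–Schwarz yields
$$\sum_{i\in S_r}\|D_iu\|=O\big(|B_r|^{1/2}t^{-r}\big).\tag{3}$$

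For $v\in S_{r+1}$ and $a\in C$, let φ be the density of $\pi^{\tau\to^va}$ with respect to $\pi^\tau$. It depends only on the neighbours of $v$ in $B_r$, which lie in $S_r$. It is $O(1)$, because the weights and degrees are bounded. Hence
$$|F_r(\tau\to^va)-F_r(\tau)|=|\langle Lu,\varphi\rangle|=\Big|\sum_{i\in S_r,\ i\sim v}\langle D_iu,\varphi\rangle\Big|=O\Big(\sum_{i\in S_r,\ i\sim v}\|D_iu\|\Big).$$
The same $u$ serves for every $v$ and $a$. Summing over $v$ and using (3), we obtain
$$\mathrm{sens}(F_r)=O\big(|B_r|^{1/2}t^{-r}\big).$$
This tends to zero along a subsequence, and by Lemma 6 so does the oscillation of $F_r$. The mean of $f$ under any Gibbs measure is an average of values of $F_r$. So all Gibbs measures agree on $f$. At least one exists by compactness, and Theorem 1(a) follows.

## 5 Non-uniqueness above the threshold

We now prove Theorem 1(b). We build a tree of majority gates joined by noisy wires, as in work on noisy circuits and recursive reconstruction [9, 17]. A majority of $N^2$ bits amplifies a small bias by a factor of order $N$, which is what leads to the condition $g\theta^2>1$. However, majority has large sensitivity. Our task is to obtain almost the same amplification from a gate in which every site, including every input, receives only a small total influence.

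Define $\theta\in(0,1)$ by $b=2\theta/(1+\theta^2)$. Then $\theta<b$, and $b>\beta_c(g)$ gives $\theta^{-2}<g$. Choose $k\ge2$ with
$$\theta^{-2k/(k-1)}<g.\tag{4}$$
We will next choose a small $\eta\in(0,1/2]$, and finally a large integer $R$. As before, $N=R^k$.

### 5.1 The gate

A gate has $N^2$ *inputs* $\sigma_i\in\{\pm1\}$, a vector ξ of $Nk$ *hidden bits* arranged in blocks as in Section 2.2, and one *output* $\omega\in\{\pm1\}$. (The two spins are labelled $0,1$ at hidden sites and $\pm1$ elsewhere.)

Let $Q_0$ be the law of ξ under which the blocks are independent, an empty block has weight 1, and a non-empty block has weight $p\,\eta^{|\xi_c|-1}$. Choose $p$ so that $Q_0(0)=1/2$, that is,
$$1+p\,\frac{(1+\eta)^k-1}\eta=2^{1/N}.$$
Then $p\le1/(kN)$, and we take $R$ large enough that $p\le\eta$. Let $\bar h$ be the mean of $h$ under $Q_0$, and define
$$a(\sigma)=\eta\tanh\Big(\frac1N\sum_i\sigma_i\Big),\qquad \chi(\xi)=\begin{cases}-1,&\xi=0,\\+1,&\xi\ne0,\end{cases}\qquad H(\xi)=\frac\eta R\big(h(\xi)-\bar h\big).$$
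The weight of the gate is
$$\psi(\sigma,\xi,\omega)=Q_0(\xi)\,\big(1+a(\sigma)\chi(\xi)\big)\,\frac{1+\omega H(\xi)}2.\tag{5}$$
It is positive. Since χ has mean zero under $Q_0$, it is a probability distribution on $(\xi,\omega)$ for each σ. Put $c_0=\eta^2(\eta/2)^k/6$, which does not depend on $R$.

**Lemma 11** *Suppose that the inputs are independent, with common mean at least $4/N$, and that $(\xi,\omega)$ is drawn from (5). Then $\mathrm E\,\omega\ge c_0/(2R)$. Negating the inputs negates $\mathrm E\,\omega$.*

**Proof.** Under $Q_0$ both $H$ and χ have mean zero, and $\chi h=h$ because $h(0)=0$. So
$$\mathrm E[\omega\mid\sigma]=a(\sigma)\,\mathrm E_{Q_0}[\chi H]=\frac{\eta^2\bar h}R\tanh\Big(\frac1N\sum_i\sigma_i\Big),$$
which is odd in σ. With $Q_0$-probability $1/2$ some block is non-empty. Given this, the first such block is full with probability $\eta^k/((1+\eta)^k-1)\ge(\eta/2)^k$. By Lemma 7, $\eta^2\bar h\ge c_0$.

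The variable $\frac1N\sum_i\sigma_i$ has mean at least 4 and variance at most 1. By Chebyshev's inequality it is at least 1 with probability at least $8/9$. Its hyperbolic tangent therefore has mean at least $\frac89\tanh1-\frac19>\frac12$. □

### 5.2 The spin system

A *wire* is a path of $r$ edges, each with weight $(1+\theta ss')/2$, where $s,s'\in\{\pm1\}$ are the spins at its ends. We take
$$r=\left\lfloor\frac{\log(c_0R^{k-1}/8)}{\log(1/\theta)}\right\rfloor,\qquad\text{so that}\qquad\theta^r\cdot\frac{c_0}{2R}\ge\frac4N.\tag{6}$$
For large $R$ we have $r\ge2$.

Start with a root gate, at depth 0. Join each input of each gate of depth $d$ by a wire to the output of a new gate of depth $d+1$. Let $G$ be the graph in which each gate is a clique and each wire is a path. All cliques other than gates and wire edges have weight 1. This is a soft spin system on a graph of bounded degree.

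There are $N^{2d}$ gates of depth $d$, and they lie at distance at least $rd$ from the root gate. So $\limsup_s|B_s|^{1/s}\le N^{2/r}$. As $R\to\infty$ with $k$ and η fixed, $N^{2/r}\to\theta^{-2k/(k-1)}$. By (4), the growth condition holds for large $R$.

### 5.3 The influence on a site

**Lemma 12** *If η is small enough in terms of θ and $k$, then $\beta=b$ for all sufficiently large $R$.*

**Proof.** Implied constants in this proof are absolute. Let $\nabla_jF$ denote the difference between the values of $F$ at the two spins of site $j$. We use the elementary bounds
$$\mathrm{sens}(\nabla_jF)\le2\,\mathrm{sens}(F),\qquad \mathrm{sens}(FF')\le\max|F|\,\mathrm{sens}(F')+\max|F'|\,\mathrm{sens}(F).$$
Composing with a Lipschitz function multiplies sensitivity by at most the Lipschitz constant. A probability is a 1-Lipschitz function of both its odds and its log-odds.

Put $\Phi=\log(1+a\chi)$ and $\Psi=\log(1+\omega H)$. We have $|H|\le\eta/R$, and $\mathrm{sens}(H)\le k\eta$ by Lemma 7. Thus $|\Psi|=O(1)$ and $\mathrm{sens}(\Psi)=O(k\eta)$. There are four kinds of site.

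*Interior sites of wires.* In every context, each of the two neighbours has influence
$$\frac{(1+\theta)^2}{(1+\theta)^2+(1-\theta)^2}-\frac12=\frac\theta{1+\theta^2}.$$
The total is exactly $b$.

*Outputs.* The neighbour on the wire, if there is one, contributes $\pm\log\frac{1+\theta}{1-\theta}$ to the log-odds. Whatever the other contributions, its influence is at most θ. The gate contributes $\nabla_\omega\Psi$, which has sensitivity $O(k\eta)$. The total influence is at most $\theta+O(k\eta)$.

*Inputs.* Again the neighbour on the wire has influence at most θ. The gate contributes to the log-odds of input $j$ the amount
$$\nabla_j\Phi=\phi_\chi(z+1/N)-\phi_\chi(z-1/N),\qquad z=\frac1N\sum_{i\ne j}\sigma_i,\qquad\phi_{\pm1}(z)=\log(1\pm\eta\tanh z).$$
The first two derivatives of $\phi_{\pm1}$ are $O(\eta)$. Flipping one of the fewer than $N^2$ other inputs changes $\nabla_j\Phi$ by $O(\eta/N^2)$. Flipping one of the $kN$ hidden bits changes it by $O(\eta/N)$. The total influence is at most $\theta+O(k\eta)$.

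*Hidden bits.* The odds that hidden bit $j$ equals 1 are $\lambda\exp(\nabla_j\Psi)$, where
$$\lambda=\begin{cases}\eta,&\text{if another bit in the block of }j\text{ is }1,\\[2pt] p\,\dfrac{1+a(\sigma)}{1-a(\sigma)},&\text{if all other hidden bits of the gate are }0,\\[6pt] p,&\text{otherwise.}\end{cases}$$
Note that $\lambda\le3\eta$. We bound its sensitivity in three parts.

- Each of the $k-1$ other bits in the block changes λ by at most $3\eta$.
- Each of the fewer than $kN$ remaining hidden bits changes λ by $O(p\eta)$.
- Each of the $N^2$ inputs changes $a$ by at most $2\eta/N$, and so changes λ by $O(p\eta/N)$.

Since $p\le1/(kN)$, these add up to $\mathrm{sens}(\lambda)=O(k\eta)$. The factor $\exp(\nabla_j\Psi)$ is $O(1)$ and has sensitivity $O(k\eta)$. So the total influence is $O(k\eta)$.

Finally, choose η so that all the $O(k\eta)$ terms are at most $b-\theta$. □

### 5.4 Two Gibbs measures – proof of Theorem 1(b)

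Let $\Lambda_d$ consist of the gates of depth at most $d$ and the wires between them, with the inputs of the depth-$d$ gates removed. Fix all of these inputs to $+1$. Every gate weight and wire weight is a conditional probability. So the resulting distribution on $\Lambda_d$ is obtained by running the gates and wires from depth $d$ towards the root.

The inputs of any one gate come from disjoint, identical subtrees, so they are independent with a common mean. At depth $d$ this mean is $1\ge4/N$. If it is at least $4/N$ at some depth, then the outputs at that depth have mean at least $c_0/(2R)$, by Lemma 11. A wire multiplies the mean by $\theta^r$. By (6), the inputs at the next smaller depth again have mean at least $4/N$.

It follows that the root output has mean at least $c_0/(2R)$, for every $d$. With boundary spins $-1$, its mean is at most $-c_0/(2R)$. Subsequential limits as $d\to\infty$ give two distinct Gibbs measures. Together with Section 5.2 and Lemma 12, this proves Theorem 1(b).

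## 6 Systematic scan

We now prove Theorem 3, using the notation of Section 3. As in [2], we compare the right side of (1) after a scan with the variance that the scan has removed. The difficulty is that the context changes during the scan, while β controls only one context at a time. We handle this with a maximal inequality.

Take any sequence of distinct sites, relabelled as $1,\dots,m$. Given $f$, put
$$f_0=f,\qquad f_j=E_jf_{j-1},\qquad e_j=f_{j-1}-f_j=D_jf_{j-1}.$$
Then $\|e_j\|^2=\|f_{j-1}\|^2-\|f_j\|^2$. Write $\pi[\cdot]$ for expectation. Let $M$ be the least constant such that
$$\pi\Big[\max_{0\le j\le m}f_j^2\Big]\le M\|f\|^2$$
for every such sequence and every $f$. Clearly $1\le M\le n+1$. Put $\gamma=\beta/\kappa$.

### 6.1 The effect of a partial scan

**Lemma 13** *For every sequence of distinct sites, $\sum_{i=1}^m\|D_if_m\|^2\le\gamma^2M\sum_{j=1}^m\|e_j\|^2$.*

**Proof.** Fix $i$, and define $Af(x)=f(x\to^ic_i)$. This is defined on Ω because $\mu_i(x,c_i)>0$. For $j\ge i$ put $u_j=f_j-Af_j$. Then $u_i=0$. Also $D_if_m=D_iu_m$, so $\|D_if_m\|\le\|u_m\|$.

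For $j>i$ the function $u_j$ does not depend on $x_j$, and $u_j=u_{j-1}-e_j+Ae_j$. Applying $E_j$ gives
$$u_j=E_ju_{j-1}+s_j,\qquad\text{where } s_j=E_jAe_j.\tag{7}$$

Consider an $\{i,j\}$-slice $F$. There $Ae_j$ depends only on $x_j$, and $\kappa\|Ae_j\|_F^2\le\|e_j\|_F^2$. By Lemma 9(i),
$$\mathrm{Var}_F(s_j)\le\bar\rho_F^2\,\kappa^{-1}\|e_j\|_F^2.$$
On the event $x_i=c_i$ we have $s_j=E_je_j=0$, and this event has probability at least κ in $F$. By Cauchy–Schwarz, the squared mean of $s_j$ on $F$ is at most $(1-\kappa)\|s_j\|_F^2$. So $\kappa\|s_j\|_F^2\le\mathrm{Var}_F(s_j)$, and therefore
$$\|s_j\|_F\le\kappa^{-1}\bar\rho_F\|e_j\|_F.\tag{8}$$

Now scan backwards, setting $\varphi_m=u_m$ and $\varphi_{j-1}=E_j\varphi_j$. By (7), $\|u_m\|^2=\sum_{j>i}\langle s_j,\varphi_j\rangle$. Apply (8) on each slice, and then Cauchy–Schwarz over slices and over $j$. This gives
$$\|u_m\|^2\le\kappa^{-1}\Big(\sum_{j>i}\pi\big[\rho_{i,j}(x)\,e_j(x)^2\big]\Big)^{1/2}\Big(\sum_{j>i}\pi\big[\rho_{j,i}(x)\,\varphi_j(x)^2\big]\Big)^{1/2}.$$
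The last sum is at most $\beta\,\pi[\max_j\varphi_j^2]\le\beta M\|u_m\|^2$. Hence
$$\|D_if_m\|^2\le\kappa^{-2}\beta M\sum_{j>i}\pi\big[\rho_{i,j}(x)\,e_j(x)^2\big].$$
Sum over $i$, using $\sum_i\rho_{i,j}(x)\le\beta$. □

### 6.2 A maximal inequality

Lemma 13 shows that the increments $e_j$ are nearly orthogonal, to an extent controlled by $M$. The dyadic argument of Rademacher and Menshov then bounds $M$ in terms of itself.

**Lemma 14** $\sqrt M\le5\ell^2/\kappa$.

**Proof.** For $0\le a<a'\le m$,
$$\|f_a-f_{a'}\|^2=\|f_a\|^2-\|f_{a'}\|^2-2\langle f_a-f_{a'},f_{a'}\rangle=\sum_{a<j\le a'}\Big(\|e_j\|^2-2\langle e_j,D_jf_{a'}\rangle\Big).$$
Apply Cauchy–Schwarz, and Lemma 13 for the sequence $a+1,\dots,a'$ started from $f_a$. We get
$$\|f_a-f_{a'}\|^2\le\big(1+2\gamma\sqrt M\big)\sum_{a<j\le a'}\|e_j\|^2.\tag{9}$$

Each interval $(0,j]$ is a disjoint union of at most ℓ dyadic intervals. So, pointwise,
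$$\max_j(f_0-f_j)^2\le\ell\sum_{(a,a']}(f_a-f_{a'})^2,$$
where the sum runs over the dyadic intervals contained in $(0,m]$. Each index lies in at most ℓ of these, and $\sum_j\|e_j\|^2\le\|f\|^2$. By (9),
$$\pi\Big[\max_j(f_0-f_j)^2\Big]\le\ell^2\big(1+2\gamma\sqrt M\big)\|f\|^2.$$
This holds for every sequence and every $f$. By the triangle inequality, $y=\sqrt M$ therefore satisfies $(y-1)^2\le\ell^2(1+2\gamma y)$. Since $y\ge1$, it follows that
$$y\le2+\ell^2+2\gamma\ell^2\le5\ell^2/\kappa.\qquad\square$$

### 6.3 The bound on the mixing time – proof of Theorem 3

Take the sequence of all $n$ sites in reverse scan order, so that $f_n=P_\to f$. By (1) and Lemmas 13 and 14,
$$(1-\beta)\mathrm{Var}_\pi(f_n)\le\frac{25\ell^4}{\kappa^4}\big(\mathrm{Var}_\pi(f)-\mathrm{Var}_\pi(f_n)\big).$$
With $z=(1-\beta)\kappa^4/(25\ell^4)\le1$, this gives
$$\mathrm{Var}_\pi(f_n)\le\frac{\mathrm{Var}_\pi(f)}{1+z}\le\Big(1-\frac z2\Big)\mathrm{Var}_\pi(f).$$
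The mixing bound follows from (2).

Finally, if $C=\{0,1\}$, Lemma 6 gives $\min_x\mu_j(x,0)+\min_x\mu_j(x,1)\ge1-\beta$. So one of the two spins serves as $c_j$ with $\kappa=(1-\beta)/2$. This completes the proof.

## References

[1] N. Anari, V. Jain, F. Koehler, H.T. Pham and T.-D. Vuong, Universality of spectral independence with applications to fast mixing in spin glasses, SODA 2024.

[2] A. Blanca and M.T. Rafid, Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy, arXiv:2609.05750, 2026.

[3] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, *J. Funct. Anal.* **232** (2006).

[4] R. Bubley and M. Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, FOCS 1997.

[5] R.L. Dobrushin, Prescribing a system of random variables by conditional distributions, *Theory Probab. Appl.* **15** (1970).

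[6] R.L. Dobrushin and S.B. Shlosman, Constructive criterion for the uniqueness of Gibbs field, in *Statistical Physics and Dynamical Systems*, Birkhäuser, 1985.

[7] M. Dyer, L.A. Goldberg and M. Jerrum, Dobrushin conditions and systematic scan, ECCC Report TR05-075, Revision 1, 2006.

[8] M. Dyer, L.A. Goldberg and M. Jerrum, Matrix norms and rapid mixing for spin systems, *Ann. Appl. Probab.* **19** (2009).

[9] W. Evans and L. Schulman, Signal propagation and noisy circuits, *IEEE Trans. Inform. Theory* **45** (1999).

[10] J. Gaitonde and E. Mossel, Comparison theorems for the mixing times of systematic and random scan dynamics, arXiv:2410.11136, 2024.

[11] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller, A simple proof of rapid mixing on random regular graphs beyond uniqueness, arXiv:2606.27545, 2026.

[12] T.P. Hayes, A simple condition implying rapid mixing of single-site dynamics on spin systems, FOCS 2006.

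[13] B. Helffer and J. Sjöstrand, On the correlation for Kac-like models in the convex case, *J. Stat. Phys.* **74** (1994).

[14] H. Kesten and B.P. Stigum, Additional limit theorems for indecomposable multidimensional Galton–Watson processes, *Ann. Math. Statist.* **37** (1966).

[15] J. Leake and A. Li, Beyond the Bochner method: optimal spectral gaps for block dynamics of spin systems like the O(N) model, arXiv:2611.05228, 2026.

[16] J. Leake and S. Oveis Gharan, Trickle-down theorems via C-Lorentzian polynomials II: pairwise spectral influence and improved Dobrushin's condition, arXiv:2510.06549, 2025.

[17] E. Mossel, Recursive reconstruction on periodic trees, *Random Structures Algorithms* **13** (1998).

[18] D. Rubinstein, Sensitivity vs. block sensitivity of Boolean functions, *Combinatorica* **15** (1995).

[19] D. Stroock and B. Zegarliński, The logarithmic Sobolev inequality for discrete spin systems on a lattice, *Comm. Math. Phys.* **149** (1992).

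[20] L. Wu, Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition, *Ann. Probab.* **34** (2006).
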